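# Implicit Differentiation Finds the Best Separable Convex Penalty for Every Design Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods can tune many hyperparameters of a non-smooth convex estimator, but the underlying bilevel problem is neither convex nor smooth. We determine what these methods find for least squares with a separable penalty whose whole shape is learned. The design is deterministic, has an arbitrary spectrum, and may have more columns than rows. Only its eigenvectors are required to be generic. In high dimension, we show that the hypergradients given by implicit differentiation converge uniformly to the gradient of a smooth function, without non-degeneracy or support identification. We then show that every stationary point of this function is optimal, up to a term proportional to an arbitrarily small ridge parameter. Hypergradient descent therefore approaches, from any initialization, the least risk achievable by an even, strongly convex, separable penalty. We characterize this risk by a scalar equation. Finally, we show that non-generic eigenvectors can create arbitrarily bad local minima.

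## 1. Introduction

The accuracy of a penalized estimator depends on the shape of its penalty as well as on its strength. Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, we consider the inner problem
$$
\hat\beta=\operatorname*{argmin}_{\beta\in\mathbb R^p}\ f(\beta)+\sum_{j=1}^p g(\beta_j),\qquad f(\beta)=\tfrac12\|y-X\beta\|^2+\tfrac\mu2\|\beta\|^2 . \tag{1}
$$
Here $\mu>0$ is small and $g$ is even, proper, closed and convex. Up to a constant, $g$ is determined by $\psi=\operatorname{prox}_g$, which ranges over the set $\mathcal P$ of odd, nondecreasing, 1-Lipschitz functions.

We take the slopes of $\psi$ as hyperparameters. For $\lambda\in\mathbb R^r$, let $\psi_\lambda$ be the odd continuous function with slope $\lambda_k$ on $((k-1)/\sqrt r,\,k/\sqrt r)$ for $k<r$, and slope $\lambda_r$ beyond. It belongs to $\mathcal P$ when $\lambda\in\Lambda=[0,1]^r$. Flat pieces of $\psi_\lambda$ are kinks of the penalty: $\lambda=(0,\dots,0,1,\dots,1)$ gives the elastic net, and $\lambda=(1,\dots,1,0,\dots,0)$ gives a box constraint. Given a criterion $\mathcal C$, the bilevel problem is
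$$
\min_{\lambda\in\Lambda}\ \mathcal L(\lambda)=\mathcal C(\hat\beta^{(\lambda)}). \tag{2}
$$

The solution of (1) satisfies $\hat\beta=\psi_\lambda(\hat z)$ with $\hat z=\hat\beta-\nabla f(\hat\beta)$. Bertrand et al. (2022) differentiate this fixed point equation. Evaluated at an approximation $z$ of $\hat z$, their formula gives the *hypergradient*
$$
G=J^\top\nabla\mathcal C(\psi_\lambda(z)),\qquad J=(I-D+D\nabla^2f)^{-1}\partial_\lambda\psi_\lambda(z),\qquad D=\operatorname{diag}\psi_\lambda'(z). \tag{3}
$$
Their experiments favor first-order methods when there are many hyperparameters. They also warn that the problem may then have poor local minima, and they leave its global resolution open. There are two possible obstacles. The kinks of $\mathcal L$ could trap a descent method, and so could the large-scale shape of $\mathcal L$.

*Contributions.* We remove both obstacles for Problem (2), for a class of deterministic designs that realizes every compactly supported spectrum.

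- We show that (3) converges, uniformly in $\lambda$, to the gradient of the limiting risk (Theorem 6). This includes degenerate points, and inner problems solved to a tolerance that does not depend on the dimension.
- We show that all stationary points of the limiting risk are within $O(\mu)$ of an explicit value $m_\star$, and that no penalty of the form (1) does better than $m_\star$ (Theorem 9). This is the main result.
- We deduce that projected hypergradient descent reaches risk $m_\star+O(\mu)$ from any initialization, in a number of steps independent of the dimension (Theorem 10).
- We show that the assumption on the eigenvectors cannot be dropped (Proposition 11).

*General notation.* We write $H=X^\top X$ and call $\|\hat\beta-\beta^*\|^2/p$ the risk, where $\beta^*$ is the true coefficient vector. For real random variables, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$. The constants $c,C>0$ never depend on $p$. An event holds with high probability (w.h.p.) if its probability tends to one as $p\to\infty$. The set $\mathcal P$ is convex, and compact for locally uniform convergence.

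## 2. Related Work

*Hypergradients.* Implicit differentiation was used for hyperparameter selection by Bengio (2000), and with inexact inner solutions by Pedregosa (2016). The error bound of Bertrand et al. (2022) for non-smooth problems requires non-degeneracy and support identification. Bolte et al. (2021, 2022) treat degenerate points through conservative Jacobians. Bilevel learning of penalties is common in imaging (Kunisch and Pock, 2013). The spline parametrization of the proximal operator follows Nguyen et al. (2018).

*Resolution of the bilevel problem.* Some assumption on the data is needed, since tuning the single Lasso parameter on a validation set is NP-hard (Sharma, 2026). Quasi-convexity is known in some one-parameter cases: the asymptotic Lasso risk with i.i.d. Gaussian design (Mousavi et al., 2018), and ridge cross-validation with a nearly flat spectrum (Stephenson et al., 2021).

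*Optimal convex penalties.* Optimal convex estimators for i.i.d. Gaussian designs were studied by Bean et al. (2013), Advani and Ganguli (2016), and Celentano and Montanari (2022). The last paper gives a lower bound through a fixed point equation, which corresponds to the Gaussian case of (4) below. Hu and Lu (2019) reduce the design of SLOPE, for a known prior, to convex programs over denoisers. That reduction uses the fact that the effective noise level is then a function of the risk alone, which fails for a general spectrum.

For right-rotationally invariant designs, Tan et al. (2026) prove a lower bound based on the Bayes denoiser, and show that it is attained under a log-concavity condition. We identify the exact optimum in our class without that condition. The monotone projection in Lemma 13 is a variant of the antitonic score projection of Feng et al. (2024).

*State evolution.* The system (5) below is the fixed point of the state evolution of vector approximate message passing (VAMP; Rangan et al., 2019). Gerbelot et al. (2020) and Li and Sur (2023) use it to describe convex estimators with rotationally invariant designs. Dudeja et al. (2024) prove universality over nearly deterministic designs, and we rely on their state evolution theorem. Lemma 15 follows the approach of these works, so the formula for the limiting risk is not new. To our knowledge, the convergence of the hypergradients and the analysis of the stationary points are.

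## 3. Bilevel Optimization over Convex Penalties

### 3.1 Theoretical Framework

**Assumption 1** (*Generic eigenvectors*; Dudeja et al., 2024). The matrices $X$ are deterministic and $\|H\|\le L$. The empirical spectral distribution of $H$ converges to a law $\nu\ne\delta_0$. For every integer $k\ge1$ and every $t>0$,
$$
\max_{i,j}\big|\big(H^k-p^{-1}\operatorname{tr}(H^k)I\big)_{ij}\big|=O(p^{-1/2+t}).
$$

*Examples.* Let $F$ be an orthogonal Hadamard matrix. The assumption holds for $X=[I,F]/\sqrt2$, because $H^2=H$. By Hoeffding's inequality, it holds almost surely for $X=\operatorname{diag}(\sqrt{a_j})F$ with $a_j$ i.i.d. from any compactly supported $\nu\neq\delta_0$ on $[0,\infty)$. This includes random subsampling of the rows of $F$. Dudeja et al. (2024) also verify it for i.i.d. Gaussian and right-rotationally invariant designs, among others.

**Assumption 2** (*Linear model*). We have $y=X\beta^*+\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The entries of $\beta^*$ are independent of the noise, and are i.i.d. copies of a symmetric sub-Gaussian variable $B$ with $\mathbb EB^2>0$.

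**Assumption 3** (*Criterion*). The criterion is either $\|\beta-\beta^*\|^2/p$, as in supervised learning of penalties, or a hold-out mean squared error. In the second case there are at least $cp$ independent validation samples from the same linear model. Their feature vectors, multiplied by $\sqrt p$, are isotropic and uniformly sub-Gaussian.

These assumptions hold throughout Section 3.

*Spectral quantities.* Let $a\sim\nu$ and $\chi_{\max}=\mathbb E[1/a]\in(0,\infty]$. For $\chi\in(0,\chi_{\max})$, define $\omega>0$ by $\mathbb E(a+\omega)^{-1}=\chi$, and set
$$
\theta=\frac1\chi-\omega,\qquad \alpha=\theta\chi=\mathbb E\frac a{a+\omega},\qquad N=1+\chi(a-\theta)=\chi(a+\omega).
$$
Then $\mathbb E[1/N]=1$ and $\mathbb E[(a-\theta)/N]=0$. By the implicit function theorem, the second identity extends $\theta$ smoothly across $\chi=0$, with $\theta(0)=\mathbb Ea$. Differentiating in $\omega$ shows that $\theta$ is nonincreasing in $\chi$, and that
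$$\alpha'(\chi)=\mathbb E[aN^{-2}]/\mathbb E[N^{-2}]>0 .$$
Also $\theta=\mathbb E[a/N]\ge\mathbb Ea/(1+L\chi)$.

*The optimal risk.* For $Z\sim\mathcal N(0,1)$ independent of $B$, let
$$
M(\tau)=\min_{\eta\in\mathcal P}\mathbb E\big(\eta(B+\tau Z)-B\big)^2 .
$$

**Lemma 4.** *The function $M$ is nondecreasing and $M(\tau)/\tau^2$ is nonincreasing. There is a unique $m_\star\in(0,\sigma^2\chi_{\max})$ such that*
$$
m_\star=M(\tau_\star),\qquad \tau_\star^2=\frac{\sigma^2}{\theta(m_\star/\sigma^2)} . \tag{4}
$$

**Proof.** Let $\tau<\tau'$. Averaging $\eta\in\mathcal P$ over added Gaussian noise of variance $\tau'^2-\tau^2$ gives an element of $\mathcal P$. Jensen's inequality then gives $M(\tau)\le M(\tau')$.

Next write $\operatorname{prox}_{\tau g}(B+\tau Z)=B+\tau t$ and $\operatorname{prox}_{\tau'g}(B+\tau'Z)=B+\tau't'$. Monotonicity of $\partial g$ gives $(t-t')(\tau't'-\tau t)\ge0$, so $|t'|\le|t|$. This proves the second claim. The two claims together imply that $M$ is continuous.

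With $\chi=m/\sigma^2$ and $\tau^2=\sigma^2/\theta(\chi)$, Equation (4) reads $\alpha(\chi)-M(\tau)/\tau^2=0$. The left side is continuous, strictly increasing in $\chi$, and negative at $0$. If $\chi_{\max}=\infty$, it is eventually positive because $M\le\mathbb EB^2$. Otherwise $\alpha\to1$ as $\chi\to\chi_{\max}$, while linear shrinkage gives $M(\tau)<\tau^2$. ∎

Equation (4) is the fixed point equation of Bayes-optimal VAMP, with the minimum mean squared error replaced by $M$. The Bayes equation can have several solutions, but (4) cannot.

### 3.2 Limit of the Risk and of the Hypergradient

*The scalar model.* For $\psi=\operatorname{prox}_g\in\mathcal P$, let
$$
\eta(u)=\eta_{\psi,\theta}(u)=\operatorname*{argmin}_{\beta\in\mathbb R}\ \tfrac\theta2(\beta-u)^2+\tfrac\mu2\beta^2+g(\beta),\qquad \zeta(u)=u-\eta(u).
$$
Then $0\le\eta'\le1-\varepsilon$, where $\varepsilon=\mu/(\theta+\mu)$. Given $(\chi,\tau)$, set
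$$
x=\tau Z,\qquad U=B+x,\qquad h=\eta(U)-B,\qquad \xi=h-\alpha x,\qquad s=\|\xi\|^2 .
$$
We also write $\eta,\zeta,\eta',\zeta'$ for the values of these functions at $U$, so that $x=h+\zeta$. The equations for $(\chi,\tau)$ are
$$
\mathbb E\eta'=\alpha,\qquad \theta^2\tau^2=\mathbb E\,\frac{\sigma^2a+s(a-\theta)^2}{N^2}. \tag{5}
$$
By Stein's lemma, the first equation is equivalent to $\langle x,\xi\rangle=0$. The second equation and the Cauchy–Schwarz inequality give $\tau^2\ge\sigma^2/\mathbb Ea$.

**Proposition 5.** *For each $\psi\in\mathcal P$, System (5) has a unique solution. The function $R(\psi)=\|h\|^2$ is continuous on $\mathcal P$, and smooth for the norm $\sup_{z\ne0}|\psi(z)/z|$. The map $(\psi,\tilde\psi)\mapsto \mathrm dR(\psi)[\tilde\psi-\psi]$ is continuous on $\mathcal P\times\mathcal P$.*

The proof is in Appendix B. We write $R(\lambda)=R(\psi_\lambda)$.

Let $\mathcal G_\delta(\lambda)$ be the set of all vectors (3) with $\|z-\hat z^{(\lambda)}\|\le\delta\sqrt p$. At a knot, $D_{jj}$ may be any number between the two one-sided slopes. Since (1) is strongly convex, a number of proximal gradient steps independent of $p$ reaches this tolerance w.h.p.

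**Theorem 6** (*Uniform convergence of hypergradients*). *For each $\psi\in\mathcal P$, the risk converges in probability to $R(\psi)$. For fixed $\mu$ and $r$, the convergence is uniform on $\Lambda$, and so is that of $\mathcal L$ to $R$ plus a constant. Moreover, there is a constant $C$ such that for each $\delta\in(0,1/2]$, w.h.p.,*
$$
\sup_{\lambda\in\Lambda}\ \sup_{G\in\mathcal G_\delta(\lambda)}\|G-\nabla R(\lambda)\|\le C\delta^{1/6}.
$$

The proof is in Appendix C.

### 3.3 Implicit Differentiation in the Limit

In the limit, the $p\times p$ system in (3) becomes a $2\times2$ system. To write it, we realize the same vectors on a second probability space.

*The spectral model.* Let $W,W'$ be standard Gaussian variables, independent of each other and of $a$. For $\chi\in[0,\chi_{\max})$ and $s>0$, set
$$
\xi=\sqrt s\,W',\qquad x=\frac{\sigma\sqrt a\,W+(\theta-a)\xi}{\theta N},\qquad h=\xi+\alpha x,\qquad \zeta=x-h .
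$$
These satisfy
$$\theta x=\sigma\sqrt a\,W+(\theta-a)h. \tag{6}$$

At a solution of (5), $x$ and $\xi$ are orthogonal in both models, with squared norms $\tau^2$ and $s$. Moreover $s>0$, because in the scalar model $\xi=(1-\alpha)x-\zeta$, so that
$$s\ge(1-\alpha)^2\,\mathbb E\operatorname{Var}(B\mid U). \tag{7}$$
We can thus identify the two planes $\Pi=\operatorname{span}(x,\xi)=\operatorname{span}(h,\zeta)$ isometrically.

For a bounded variable $F$ of either model, let $[F]$ be the operator on $\Pi$ that multiplies by $F$ and projects back onto $\Pi$. Define
$$
K=[\eta'],\qquad A=\theta^{-1}[a/N]\,[1/N]^{-1}.
$$
Clearly $0\preceq K\preceq I$. Both brackets in $A$ are positive definite. They commute, because $\chi[a/N]+(1-\alpha)[1/N]=I$. Hence $A$ is symmetric positive definite. It depends only on $(\chi,s)$, and does so continuously.

We call $\psi$ *stationary* if $\mathrm dR(\psi)[\tilde\psi-\psi]\ge0$ for all $\tilde\psi\in\mathcal P$. Let $\mathcal Z$ be the set of odd Lipschitz functions with slopes in $[\varepsilon,1]$. It contains $\zeta$.

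**Lemma 7** (*Limiting implicit formula*). *There is a unique $w\in\Pi$ such that*
$$
h=w-v+Av,\qquad v=Kw. \tag{8}
$$
*If $\psi$ is stationary, then*
$$
\langle w,\tilde\zeta(U)-\zeta\rangle\le0\qquad\text{for all }\tilde\zeta\in\mathcal Z. \tag{9}
$$

The proof is in Appendix B. The spectrum enters (8) only through $A$. The next lemma shows that $A$ has the same sign pattern for every spectrum.

**Lemma 8** (*Sign pattern*). *In the spectral model, write $Ah=a_1h+b_1\zeta$ and $A\zeta=a_2h+b_2\zeta$. Then*
$$
a_1\le1,\qquad b_1\ge-1,\qquad b_1\langle h,\zeta\rangle\ge0,\qquad a_2\langle h,\zeta\rangle\le0,\qquad b_2>0,
$$
*and*
$$
\alpha'(\chi)\,(\|h\|^2-\sigma^2\chi)=-\theta\langle h,\zeta\rangle. \tag{10}
$$
*If $\chi>0$, then $\langle h,\zeta\rangle$ has the sign of $\kappa=\sigma^2-\omega\rho$, where $\rho=s/(1-\alpha)^2$.*

**Proof.** The inequality $b_2>0$ follows from the one for $a_2$, since $b_2\|\zeta\|^2=\langle\zeta,A\zeta\rangle-a_2\langle h,\zeta\rangle$. For the other claims we may assume $\chi>0$, by continuity.

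Put $\bar\xi=\xi/(1-\alpha)$ and $q=h-\bar\xi=\theta\zeta/\omega$. Then
$$
h=\frac{\sigma\sqrt aW+\omega\bar\xi}{a+\omega},\qquad q=\frac{\sigma\sqrt aW-a\bar\xi}{a+\omega},\qquad \theta A+\omega I=\big[(a+\omega)^{-1}\big]^{-1}.
$$
Let $S_k=\mathbb E(a+\omega)^{-k}$ and $T_k=\mathbb E[a(a+\omega)^{-k}]=S_{k-1}-\omega S_k$. Conditioning on $a$ gives
$$
\langle h,\bar\xi\rangle=\rho\omega S_1,\quad \langle q,\bar\xi\rangle=-\rho T_1,\quad \langle h,q\rangle=\kappa T_2,\quad \|q\|^2=\kappa T_2+\rho T_1 ,
$$
and $\|h\|^2=\sigma^2S_1-\kappa\omega S_2$. Since $S_1=\chi$ and $\alpha'=T_2/S_2$, this proves (10) and the last claim.

Inserting the weight $(a+\omega)^{-1}$ in these inner products raises each index by one. Write $(\theta A+\omega I)h=k_1h+k_2q$. Apply $[(a+\omega)^{-1}]$ and pair with $\bar\xi$ and $q$:
$$
k_1\omega S_2-k_2T_2=\omega S_1,\qquad k_1\kappa T_3+k_2(\kappa T_3+\rho T_2)=\kappa T_2 . \tag{11}
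$$
By the Cauchy–Schwarz inequality,
$$
I_1=S_2T_2-S_1T_3=\omega(S_1S_3-S_2^2)\ge0,\qquad I_2=T_1T_3-T_2^2\ge0 .
$$
The determinant of (11) is $\Delta=\sigma^2S_1T_3+\rho\omega I_1>0$, and Cramer's rule gives
$$
b_1=\frac{k_2}\omega=\frac{\kappa I_1}\Delta,\qquad 1-k_1S_1=\frac{\kappa S_1I_2+\rho\omega T_2(S_2-S_1^2)}\Delta .
$$
Thus $b_1\kappa\ge0$, and $b_1\ge-1$ because $\kappa\ge-\rho\omega$.

If $\kappa\ge0$, the second formula gives $k_1\le1/S_1$. If $\kappa<0$, then $k_2\le0$, and the first equation of (11) gives $k_1\le S_1/S_2\le1/S_1$. In both cases $\theta a_1+\omega=k_1\le\theta+\omega$, so $a_1\le1$.

Finally, the coefficients of $(\theta A+\omega I)q$ solve (11) with right side $(-T_1,\ \kappa T_2+\rho T_1)$. The coefficient of $h$ is $-\kappa I_2/\Delta$, and it is a positive multiple of $a_2$. ∎

### 3.4 Absence of Spurious Stationary Points

**Theorem 9** (*Stationary points are optimal*). *There are $\mu_0,C_1>0$, depending only on $\nu$, $\sigma$ and the law of $B$, such that for $\mu\le\mu_0$ every stationary $\psi\in\mathcal P$ satisfies*
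$$R(\psi)\le m_\star+C_1\mu .$$
*Moreover, $R(\psi)\ge m_\star$ for all $\mu>0$ and all $\psi\in\mathcal P$.*

Thus $m_\star$ is the infimum of the limiting risk over all even, strongly convex, separable penalties. The idea of the proof is that stationarity forces the error $h$ to be almost orthogonal to the shrinkage $\zeta$. Then $\eta$ must be an almost optimal denoiser, and (5) reduces to (4).

**Proof.** Let $\psi$ be stationary and $m=\|h\|^2$. In this proof the constants do not depend on $\mu$, and $\mu$ is small enough. We use the following facts.

- $\langle x,h\rangle=\alpha\tau^2$, $\langle x,\zeta\rangle=(1-\alpha)\tau^2$ and $\langle h,\zeta\rangle=\alpha\tau^2-m$.
- If $F\in\mathcal P$, then $0\le\langle B,F(U)\rangle\le\mathbb EB^2$, because $B\mapsto\mathbb E[F(U)\mid B]$ belongs to $\mathcal P$.
- $\tau\ge c$, and hence $\|U\|\le C\tau$.

*Step 0: consequences of (8) and (9).* Since $K(I-K)\succeq0$, pairing (8) with $v$ gives
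$$\langle v,h\rangle\ge\langle v,Av\rangle\ge0. \tag{12}$$
Pairing (8) with $h$ and with $\zeta$, and using $a_1\le1$, gives
$$m\le\langle w,h\rangle+b_1\langle v,\zeta\rangle, \tag{13}$$
$$\langle h,\zeta\rangle=\langle w-v,\zeta\rangle+a_2\langle v,h\rangle+b_2\langle v,\zeta\rangle. \tag{14}$$
Note that $\langle v,\zeta\rangle=\langle w,\eta'\zeta\rangle$ and $\langle w-v,\zeta\rangle=\langle w,\zeta'\zeta\rangle$.

Let $\bar\varepsilon=\mu/\theta$. The constraint $\zeta\in\mathcal Z$ says that the increments of the curve $u\mapsto(\eta(u),\zeta(u))$ lie in the cone $\{\eta\ge0,\ \zeta\ge\bar\varepsilon\eta\}$. Let $\ell=(\ell_1,\ell_2)$ be a linear map such that $I+t\ell$ preserves this cone for small $t>0$. The image of the curve then defines a function $\zeta_t\in\mathcal Z$. The quotient $(\zeta_t-\zeta)/t$ is dominated by a multiple of $|u|$, and it tends to $\eta'\ell_2-\zeta'\ell_1$ almost everywhere. So (9) gives $\langle w,\eta'\ell_2-\zeta'\ell_1\rangle\le0$.

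The choices $\ell=(0,\zeta)$ and $\ell=(-\eta,\eta-\zeta)$ yield
$$\langle w,\eta\rangle\le\langle v,\zeta\rangle\le0. \tag{15}$$
The choices $\ell=(\zeta,\bar\varepsilon\zeta)$ and $\ell=(0,\bar\varepsilon\eta-\zeta)$ yield
$$\langle w-v,\zeta\rangle\ge\bar\varepsilon\langle v,\zeta\rangle,\qquad \langle v,\zeta\rangle\ge\bar\varepsilon\langle w,\eta'\eta\rangle\ge-\bar\varepsilon\|w\|\|U\|. \tag{16}$$

*Step 1: $\zeta$ is a projection.* By (13), (15) and $b_1\ge-1$,
$$0<m\le\langle w,h\rangle-\langle w,\eta\rangle=-\langle w,B\rangle .$$
Since $\langle x,B\rangle=0$ and $\langle\zeta,B\rangle\ge0$, the vector $w$ is a positive multiple of $bx-\zeta$ for some $b\in\mathbb R$. By (9), $\zeta$ is the $L^2$ projection $\zeta_b$ of $bx$ onto $\{\tilde\zeta(U):\tilde\zeta\in\mathcal Z\}$. Lemma 13 in Appendix A describes these projections.

*Step 2: $\langle h,\zeta\rangle\le0$.* Suppose that $\langle h,\zeta\rangle>0$. Lemma 8 gives $b_1\ge0$ and $a_2\le0$. Then (13) and (15) give $\langle w,h\rangle>0$. This means $b\alpha\tau^2>\langle h,\zeta\rangle$, so $b>0$. Lemma 13(ii) excludes $b\ge1$.

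By Lemma 13(i), Inequality (9) therefore holds without the upper bound on the slope of $\tilde\zeta$. Apply it to the functions defined by $\zeta_t(u-t\zeta(u))=\zeta(u)$, whose slopes are at least $\varepsilon$. Letting $t\to0$ gives $\langle w,\zeta'\zeta\rangle\le0$. All three terms on the right of (14) are now nonpositive, which is a contradiction.

Together with (10), this shows that
$$\alpha\tau^2\le m,\qquad \sigma^2\chi\le m,\qquad \|\zeta\|^2\ge\langle x,\zeta\rangle=(1-\alpha)\tau^2\ge\varepsilon\tau^2. \tag{17}$$

*Step 3: bounds that are uniform in $\mu$.* Let $F=\zeta-\varepsilon U$. If $F=0$, then $\omega=\mu$ and $\rho=\mathbb EB^2$. So $\kappa>0$ for small $\mu$, contrary to Step 2. Hence $\langle x,F\rangle=\tau^2\mathbb EF'>0$.

Taking $\tilde\zeta(u)=\varepsilon u$ in (9) gives
$$b\langle x,F\rangle\ge\langle\zeta,F\rangle\ge\varepsilon\langle U,F\rangle\ge\varepsilon\langle x,F\rangle,$$
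so $b\ge\varepsilon$. The first of these inequalities and (17) also give $b\|\zeta\|^2\ge\|\zeta\|^2-\varepsilon\|\zeta\|\|U\|$. Therefore
$$1-b\le\varepsilon\|U\|/\|\zeta\|\le C\sqrt\varepsilon. \tag{18}$$
Whatever the value of $\varepsilon$, these two lower bounds imply $b\ge c$.

The inequality $\langle w,\eta\rangle\le0$ reads $m+(b-1)\alpha\tau^2\le\langle\zeta,B\rangle$. By (17), the left side is at least $\min(b,1)\,m$. Hence $m\le C$, and in turn $\chi\le C$, $\theta\ge c$ and $\varepsilon\le\bar\varepsilon\le C\mu$.

Next, $\tau\le C$. This follows from (17) if $\alpha\ge1/2$. Otherwise it follows from (5), since $N\ge1/2$ and $s\le m$.

The projection $\zeta$ minimizes $\|\tilde\zeta\|^2-2b\langle x,\tilde\zeta\rangle$. Compare it with $tU$, where $t=\min(b,1)\tau^2/\|U\|^2$ lies in $[\varepsilon,1]$ for small $\mu$. This gives $-2b(1-\alpha)\tau^2\le-bt\tau^2$, so $1-\alpha\ge c$. Consequently $\omega=(1-\alpha)/\chi\ge c$ when $\chi>0$, and $s\ge c$ by (7).

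Thus $(\chi,s)$ lies in a fixed compact subset of $[0,\chi_{\max})\times(0,\infty)$. It follows that $cI\preceq A\preceq CI$, $b_2\le C$ and $\alpha'\ge c$. By (12) and (8), $\|v\|+\|w\|\le C$. Finally $\|\zeta\|\ge c$ by (17), so (18) improves to $1-b\le C\mu$.

*Step 4: near orthogonality and near optimality.* If $\langle h,\zeta\rangle<0$, then $a_2\ge0$. So (12), (14) and (16) give
$$\langle h,\zeta\rangle\ge(\bar\varepsilon+b_2)\langle v,\zeta\rangle\ge-C\mu .$$
With (10) and (17), we obtain
$$0\le m-\alpha\tau^2\le C\mu,\qquad 0\le m-\sigma^2\chi\le C\mu. \tag{19}$$

Let $m_1=\|x-\zeta_1\|^2$. This is the least risk of an odd denoiser with slopes in $[0,1-\varepsilon]$. Multiplying an optimal denoiser by $1-\varepsilon$ shows that $m_1\le M(\tau)+C\mu$. If $b\ge1$, Lemma 13(ii) gives $m\le m_1+C\mu$. If $b<1$, comparing $\zeta_b$ with $\zeta_1$ gives
$$m\le\tau^2+\|\zeta_b\|^2-2b\langle x,\zeta_b\rangle\le m_1+2(1-b)\langle x,\zeta_1\rangle\le m_1+C\mu .$$
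In both cases,
$$0\le m-M(\tau)\le C\mu. \tag{20}$$

*Step 5: comparison with (4).* Let $\chi_\star=m_\star/\sigma^2$, so that $\alpha(\chi_\star)=M(\tau_\star)/\tau_\star^2$.

Suppose $\tau\ge\tau_\star$. Then $m\ge M(\tau_\star)=m_\star$. Also, (19), (20) and Lemma 4 give $\alpha(\chi)\le\alpha(\chi_\star)+C\mu$. Hence $\chi\le\chi_\star+C\mu$, and $m\le m_\star+C\mu$ by (19).

Suppose $\tau\le\tau_\star$. Then $m\le m_\star+C\mu$ by (20). In the same way as above, $\alpha(\chi)\ge\alpha(\chi_\star)-C\mu$, so $m\ge m_\star-C\mu$.

We have shown that $|R(\psi)-m_\star|\le C\mu$ at every stationary point. A minimizer of $R$ on $\mathcal P$ exists and is stationary, so $R\ge m_\star-C\mu$ on $\mathcal P$. An estimator (1) with ridge parameter $\mu$ can also be written with any $\mu'<\mu$, by moving the difference into $g$. By Theorem 6, this does not change the value of $R$. Letting $\mu'\to0$ gives $R\ge m_\star$. ∎

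### 3.5 Resolution of the Bilevel Optimization Problem

We consider projected hypergradient descent with inexact inner solutions:
$$
\lambda^{k+1}=\operatorname{proj}_\Lambda(\lambda^k-\gamma G^k),\qquad G^k\in\mathcal G_\delta(\lambda^k). \tag{21}
$$

**Theorem 10** (*Global optimality*). *Let $C_0=2C_1+2$ and $\mu\le\mu_0$. For every large enough $r$, there are $c,\delta,\gamma_0>0$ such that the following statements hold w.h.p.*

1. *Every $\lambda\in\Lambda$ has risk at least $m_\star-\mu$.*
2. *If $\lambda$ has risk above $m_\star+C_0\mu$, there is $\lambda'\in\Lambda$ such that $\langle G,\lambda'-\lambda\rangle\le-c$ for all $G\in\mathcal G_\delta(\lambda)$. In particular, $\lambda$ is not a local minimizer of $\mathcal L$.*
3. *For all $\gamma\in(0,\gamma_0]$ and $\lambda^0\in\Lambda$, every sequence (21) has risk at most $m_\star+C_0\mu$ for all $k\ge1/(c\gamma)$.*

**Proof.** By Theorem 6, w.h.p. the risk is within $\mu$ of $R$ on all of $\Lambda$. With Theorem 9, this gives the first claim.

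The compact set $E=\{\psi\in\mathcal P:R(\psi)\ge m_\star+2C_1\mu\}$ contains no stationary point. By Proposition 5, there is $c>0$ such that $\min_{\tilde\psi}\mathrm dR(\psi)[\tilde\psi-\psi]\le-3c$ on $E$. As $r\to\infty$, spline interpolation converges to the identity uniformly on $\mathcal P$. So for large $r$ and $\psi_\lambda\in E$, there is $\lambda'\in\Lambda$ with $\langle\nabla R(\lambda),\lambda'-\lambda\rangle\le-2c$. Choose $\delta$ so that the error in Theorem 6 is at most $e=c/(2\sqrt r)$. Then $\langle G,\lambda'-\lambda\rangle\le-c$.

By (22) in Appendix A, the difference quotients of $\mathcal L$ in the direction $\lambda'-\lambda$ converge, along a subsequence, to $\langle G,\lambda'-\lambda\rangle$ for some $G\in\mathcal G_0(\lambda)$. This proves the second claim.

For the third claim, let $d=\lambda^{k+1}-\lambda^k$. Take $\gamma_0$ such that $\nabla R$ is $1/(2\gamma_0)$-Lipschitz, $\gamma_0c\le r$ and $\gamma_0e^2\le\mu$. Then
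$$
R(\lambda^{k+1})\le R(\lambda^k)+\langle G^k,d\rangle+\frac{\|d\|^2}{2\gamma}+\gamma e^2 .
$$
The step $d$ minimizes the sum of the two middle terms over $\Lambda-\lambda^k$. Comparing with $0$ shows that $R$ never increases by more than $\mu$ in one step. When $\psi_{\lambda^k}\in E$, comparing with $(\gamma c/r)(\lambda'-\lambda^k)$ shows that $R$ decreases by at least $\gamma c^2/(4r)$. So the iterates leave $E$ within $O(1/\gamma)$ steps, and $R\le m_\star+(2C_1+1)\mu$ from then on. Decreasing $c$ gives the claim. ∎

## 4. Eigenvectors Can Create Spurious Minima

Theorem 10 puts no restriction on the shape of the spectrum. In the following example, rotating the design by a Haar orthogonal matrix would make that theorem applicable.

**Proposition 11.** *For every $T>0$, there are a law for $B$ and diagonal designs with two distinct positive eigenvalues such that the following holds. For all small enough $\mu$ and large enough $r$, w.h.p. $\mathcal L$ has a local minimizer whose risk exceeds $T$ times the least risk on $\Lambda$.*

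**Proof.** Let $\sigma=1$ and let $k$ be large. Let $B$ equal $0,k,-k$ with probabilities $\frac12,\frac14,\frac14$. Let a fraction $q=c_0/k$ of the diagonal of $H$ equal $a_0=k^{-3/2}$, and the rest equal $1$. By the law of large numbers and Lemma 12, the risk converges uniformly on $\Lambda$ to $(1-q)R_1+qR_0$, and so does $\mathcal L$ up to a constant. Here
$$R_1=\mathbb E\big(\eta_{\psi,1}(B+Z)-B\big)^2,\qquad R_0=\mathbb E\big(\eta_{\psi,a_0}(U_0)-B\big)^2,\qquad U_0=B+Z/\sqrt{a_0}.$$

Soft-thresholding at $0.3$, followed by clipping at $\pm k$, has denoising risk at most
$$\mathbb E(Z-0.3)_+^2+\tfrac12\mathbb E(0.3-Z)_+^2<0.697$$
at unit noise. So $R_1\le0.70$ somewhere on $\Lambda$, for small $\mu$ and large $r$.

Let $\zeta(u)=u-\eta_{\psi,1}(u)$. If $\zeta(u_0)<t$, then
$$R_1\ge\tfrac12\mathbb E\big[(|Z|-t)_+^2;\ |Z|\le u_0\big]+\tfrac12\mathbb E\big[Z^2;\ -k\le Z\le0\big].$$
The right side tends to $3/4$ as $t\to0$ and $u_0,k\to\infty$. So there are absolute constants $t,u_0>0$ such that $\zeta(u_0)\ge t$ on the set $\mathcal O=\{\lambda:R_1\le0.72\}$.

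On $\mathcal O$, the penalty including its ridge term therefore has slope at least $t$ beyond $u_0$. Thus $|\eta_{\psi,a_0}(U_0)|\le u_0$ unless $a_0|U_0|\ge t$. The latter event has probability at most $2\exp(-ck^{3/2})$, and $|\eta_{\psi,a_0}(U_0)|\le|U_0|$ always. Hence $|R_0-k^2/2|\le Ck$ on $\mathcal O$, with $C$ absolute.

Choose $c_0$ with $2Cc_0<0.005$. Then $qR_0$ varies by less than $0.005$ on $\mathcal O$. So the minimum of the limiting risk on $\mathcal O$ is strictly below its minimum on $\{R_1=0.72\}$. It follows that w.h.p. $\mathcal L$ has a local minimizer in $\mathcal O$, with risk at least $c_0k/2-1$. On the other hand, $\lambda=(1,\dots,1)$ has risk at most $2+c_0\sqrt k$ for small $\mu$. It remains to take $k$ large. ∎

## 5. Conclusion

We studied the learning of a non-smooth separable convex penalty by implicit differentiation. For designs with generic eigenvectors, neither the kinks of the validation loss nor the spectrum prevents hypergradient descent from approaching the optimal risk (4).

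The results are asymptotic in $p$. They concern the squared loss, symmetric i.i.d. coefficients and even penalties. The number of knots and the constant $c$ in Theorem 10 come from a compactness argument and are not explicit. Quantitative bounds and classification losses are natural next steps.

## Appendix A. Additional Lemmas

### A.1 Stability of the Inner Problem

**Lemma 12.** *Let $\|H\|\le L$. For diagonal $0\preceq D\preceq I$, we have $\|(I-D+D\nabla^2f)^{-1}\|\le(1+L+\mu)/\mu$. W.h.p., the maps $\lambda\mapsto\hat\beta^{(\lambda)}$ and $\lambda\mapsto\hat z^{(\lambda)}$ are bounded by $C\sqrt p$ and $C\sqrt p$-Lipschitz on $\Lambda$.*

**Proof.** Suppose $(I-D+D\nabla^2f)j=e$, and put $t=j-\nabla^2f\,j$. Then $j-e=Dt$ and $e-\nabla^2f\,j=(I-D)t$. These two vectors have a nonnegative inner product. Expanding it gives $\mu\|j\|^2\le(1+L+\mu)\|j\|\|e\|$.

Subtracting the fixed point equations at $\lambda'$ and $\lambda$ gives
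$$
(I-\bar D+\bar D\nabla^2f)\big(\hat\beta^{(\lambda')}-\hat\beta^{(\lambda)}\big)=\psi_{\lambda'-\lambda}\big(\hat z^{(\lambda')}\big), \tag{22}
$$
where $\bar D$ contains the secant slopes of $\psi_\lambda$ between $\hat z^{(\lambda)}$ and $\hat z^{(\lambda')}$. Since $0$ minimizes $g$, we also have $\|\hat\beta\|\le\|X^\top y\|/\mu\le C\sqrt p$ w.h.p. The remaining claims follow. ∎

### A.2 Monotone Projections

**Lemma 13.** *Let $\zeta_b$ be the projection of $bx$ onto $\{\tilde\zeta(U):\tilde\zeta\in\mathcal Z\}$.*

*(i) If $0\le b\le1$, then $\zeta_b$ is also the projection of $bx$ onto the larger set of $\tilde\zeta(U)\in L^2$ such that $\tilde\zeta(u)-\varepsilon u$ is nondecreasing.*

*(ii) If $b\ge1$, then $0\le\|x-\zeta_b\|^2-\|x-\zeta_1\|^2\le-2\langle x-\zeta_b,\zeta_b\rangle$.*

**Proof.** (i) The posterior mean of $B$ given $U$ is smooth and nondecreasing. So $F(u)=b\,\mathbb E[x\mid U=u]-\varepsilon u$ satisfies $F'\le1-\varepsilon$. Let $F_0$ be its projection onto the cone of nondecreasing functions, in $L^2$ of the law of $U$. It is odd by uniqueness, so it suffices to show that it is $(1-\varepsilon)$-Lipschitz.

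Let $\Phi(t)=\mathbb E[(F-F_0)(U);\ U>t]$. Optimality gives $\Phi\le0$, and shows that $F-F_0$ is orthogonal to $1$ and to $F_0$. By Fubini's theorem $\int\Phi\,\mathrm dF_0=0$. So every $t$ in the support of $\mathrm dF_0$ maximizes $\Phi$.

The one-sided derivatives of $\Phi$ at such a point give $F_0(t+)\le F(t)\le F_0(t-)$. Thus $F_0$ is continuous, equals $F$ on this support, and is locally constant elsewhere. The Lipschitz bound follows.

(ii) We may assume $b>1$. Put $d_1=\|\zeta_b\|^2-\|\zeta_1\|^2$ and $d_2=\langle x,\zeta_b-\zeta_1\rangle$. The two minimality properties give $2d_2\le d_1\le2bd_2$, so $d_2\ge0$. The middle term of the claim equals $d_1-2d_2$, which therefore lies in $[0,d_1]$.

By (i), $\zeta_1+\zeta_b$ is a competitor for $\zeta_1$, so $\langle x-\zeta_1,\zeta_b\rangle\le0$. Hence
$$\langle x-\zeta_b,\zeta_b\rangle\le\langle\zeta_1-\zeta_b,\zeta_b\rangle\le-d_1/2. \qquad ∎$$

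## Appendix B. Proof of Proposition 5 and Lemma 7

In Appendices B and C, the constants may depend on $\mu$.

*Smoothness of the equations.* Let $\vartheta=\theta+\mu-1>-1$. Then $\eta(u)$ is the unique solution $\beta$ of $\beta=\psi(\theta u-\vartheta\beta)$. The linear change of variable $z=\theta u-\vartheta\beta$ thus maps the graph of $\eta$ to that of $\psi$. For fixed $\theta$, it gives a bijection between $\psi\in\mathcal P$ and $\zeta\in\mathcal Z$, with $\eta'=\theta\psi'/(1+\vartheta\psi')$.

Both $\|h\|^2$ and $\langle x,h\rangle$ have the form $\int F(u,\eta(u))\,\mathrm du$. Here $F$ is smooth in $(u,\beta,\tau)$ and polynomial in $\beta$, and $F$ and its derivatives have Gaussian decay in $u$. The same change of variable gives
$$
\int F(u,\eta(u))\,\mathrm du=\int F(u,0)\,\mathrm du+\frac1\theta\int\!\!\int_0^{\psi(z)}\partial_2F\Big(\frac{z+\vartheta\beta}\theta,\beta\Big)\,\mathrm d\beta\,\mathrm dz .
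$$
No derivative of $\psi$ appears on the right. Moreover, $|z+\vartheta\beta|\ge c|z|$ when $\beta/z$ is in a small neighborhood of $[0,1]$. So these functionals, and hence System (5), are smooth in $(\chi,\tau,\psi)$ near $\mathcal P$, for the norm of Proposition 5. By dominated convergence, they and their derivatives are also continuous under locally uniform convergence of $\psi$ and of the direction $\tilde\psi-\psi$, within $\mathcal P$.

*Linearization.* At a solution of (5), perturb $(\chi,\tau,\psi)$ in a direction $(\dot\chi,\dot\tau,\phi)$ with $\phi\in\mathcal P-\psi$. Assume that (5) is preserved to first order. In the scalar model, differentiating $\eta=\psi(\theta U-\vartheta\eta)$ gives, almost surely,
$$
\dot h=\eta'e+\dot\eta,\qquad e=\frac{\dot\tau}\tau x+\frac{\dot\theta}\theta\zeta\in\Pi,
$$
where $\dot\eta$ is the variation due to $\phi$ alone. The difference quotients are dominated by $C(|B|+|Z|)$, so we may differentiate expectations.

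Let $P$ be the projection onto $\Pi$. In both models, the relations $\|x\|^2=\tau^2$, $\|\xi\|^2=s$ and $\langle x,\xi\rangle=0$ are preserved to first order. In the scalar model $\dot x$ is a multiple of $x$, and in the spectral model $\dot\xi$ is a multiple of $\xi$. Hence, in both,
$$P\dot x=\frac{\dot\tau}\tau x,\qquad P\dot\xi=\frac{\dot s}{2s}\xi .$$
So $d=P\dot h$ is the same in both models. The scalar model gives $d=Ke+P\dot\eta$.

In the spectral model, differentiating (6) and $h=\xi+\alpha x$ gives
$$
\theta\dot x+\dot\theta\zeta=(\theta-a)\dot h,\qquad N\dot h=j:=\dot\xi+\dot\alpha x-\chi\dot\theta\zeta\in\Pi .
$$
Thus $d=[1/N]j$ and $P(a\dot h)=[a/N]j=\theta Ad$. Projecting the first identity gives $e=d-Ad$. Altogether,
$$(I-K+KA)\,d=P\dot\eta. \tag{23}$$

This matrix is invertible. Indeed, if $(I-K+AK)w=0$, pairing with $Kw$ gives $Kw=0$, and then $w=0$. This also proves that (8) has a unique solution.

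If $\phi=0$, then (23) gives $d=0$, and so $j=e=0$. From $e=0$ we get $\dot\tau=\dot\theta=0$. Then $j=0$ gives $\dot\alpha=0$, so $\dot\chi=0$. The Jacobian of (5) in $(\chi,\tau)$ is therefore invertible at every solution.

*Existence and uniqueness.* At a solution, $0\le\alpha\le1-\varepsilon$, which means $0\le\chi\le\mathbb E(a+\mu)^{-1}$. In particular $\theta\ge c$.

Let $Q=(\theta-a)/(\theta N)$. We claim that
$$\mathbb EQ^2\cdot\mathbb E(\eta'-\alpha)^2\le1-\varepsilon. \tag{24}$$
The second factor is at most $\alpha(1-\varepsilon-\alpha)$, so we may assume $\alpha>0$. Then $Q=(1/N-1)/\alpha$, where $1/N$ has mean one and lies in $[0,1/(1-\alpha)]$. So $\mathbb EQ^2\le1/(\alpha(1-\alpha))$, which proves (24).

We have $|\mathbb E[\xi\mid B]|\le|B|$. The Gaussian Poincaré inequality, applied conditionally on $B$, then gives $s\le\mathbb EB^2+\tau^2\mathbb E(\eta'-\alpha)^2$. With (5) and (24), we obtain $\tau^2\le C+(1-\varepsilon)\tau^2$. All solutions thus lie in a fixed compact set.

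By the implicit function theorem, the number of solutions is constant along the path $t\psi$, $t\in[0,1]$. Negative values of $\chi$ are excluded by the first equation of (5). At $t=0$ there is exactly one solution, with $\chi=0$ and $s=\mathbb EB^2$. This proves existence and uniqueness. Smoothness follows from the implicit function theorem, and the continuity statements follow from uniqueness and compactness. Proposition 5 is proved.

*The optimality condition.* By (23) and (8), $\mathrm dR(\psi)[\phi]=2\langle h,d\rangle=2\langle w,\dot\eta\rangle$. Write $w=k_1h+k_2x$, freeze $(\theta,\tau)$, and set
$$\Phi(\tilde\psi)=k_1\|\eta_{\tilde\psi,\theta}(U)-B\|^2+2k_2\langle x,\eta_{\tilde\psi,\theta}(U)\rangle .$$
This functional is smooth, and its derivative at $\psi$ agrees with that of $R$ on $\mathcal P-\psi$.

Given $\tilde\zeta\in\mathcal Z$, let $\psi_t\in\mathcal P$ correspond to $\zeta+t(\tilde\zeta-\zeta)$. The change of variable gives $|\psi_t(z)-\psi(z)|\le Ct|z|$. If $\psi$ is stationary, then
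$$
-2t\langle w,\tilde\zeta(U)-\zeta\rangle+O(t^2)=\Phi(\psi_t)-\Phi(\psi)=\mathrm dR(\psi)[\psi_t-\psi]+o(t)\ge o(t).
$$
Dividing by $t$ proves (9). ∎

## Appendix C. Proof of Theorem 6

We use the following special case of the VAMP state evolution theorem for semi-random ensembles.

**Theorem 14** (Dudeja et al., 2024). *Let $H$ satisfy Assumption 1, and let $O$ be a diagonal matrix of i.i.d. uniform signs. Let $Y$ be independent of $O$, with $p$ i.i.d. rows drawn from a fixed sub-Gaussian law. For polynomials $Q_1,\dots,Q_T$ and Lipschitz functions $f_1,\dots,f_T$ acting row by row, set*
$$z^t=O\big(Q_t(H)-p^{-1}\operatorname{tr}Q_t(H)\,I\big)O\,f_t(z^1,\dots,z^{t-1};Y).$$
*Let $(Z_t)$ be the centered Gaussian vector, independent of the row $Y_1$, defined by $\mathbb EZ_kZ_t=\operatorname{Cov}_\nu(Q_k,Q_t)\,\mathbb E[f_kf_t]$, where $f_t$ is evaluated at $(Z_1,\dots,Z_{t-1};Y_1)$. If $\mathbb E[Z_kf_t]=0$ for all $k<t$, then the empirical law of the rows of $(z^1,\dots,z^T,Y)$ converges in probability, in the Wasserstein distance $W_2$, to the law of $(Z_1,\dots,Z_T,Y_1)$.*

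Replacing $(X,\beta^*)$ by $(XO,O\beta^*)$ multiplies $\hat\beta$ and $\hat z$ by $O$, because $\psi$ is odd. By symmetry, $O\beta^*$ is independent of $O$ and has the law of $\beta^*$. The quantities that we estimate with Theorem 14 are invariant under these sign changes. We may therefore assume that $H$ has been conjugated by $O$.

### C.1 Joint Law of Two Estimators

For $\psi\in\mathcal P$, take the parameters that solve (5), and put
$$\hat x=\hat\beta-\beta^*+X^\top(y-X\hat\beta)/\theta,\qquad \hat u=\beta^*+\hat x .$$
Optimality in (1) gives $\hat\beta=\eta(\hat u)$ and $\hat z=\theta\hat u-\vartheta\eta(\hat u)$.

**Lemma 15.** *Let $\psi_1,\psi_2\in\mathcal P$ and $\iota>0$. There are random vectors $x_1,x_2$ with $\|x_i-\hat x_i\|\le\iota\sqrt p$ w.h.p., such that the empirical law of $(\beta^*,x_1,x_2)$ converges in probability in $W_2$ to that of $(B,\tau_1Z_1,\tau_2Z_2)$. Here $(Z_1,Z_2)$ is jointly Gaussian, has standard marginals, and is independent of $B$.*

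**Proof.** Write $X^\top(y-X\beta^*)=\sigma H^{1/2}W$ with $W$ a standard Gaussian vector, and let $W'$ be an independent one. Let $Q_0=\sigma\sqrt a/(\theta N)$ and let $Q$ be as in (24), both viewed as functions of $a$. Note that $\mathbb EQ=0$. For each of the two penalties, run
$$
\xi^0=\sqrt s\,W',\qquad x^{t+1}=Q_0(H)W+Q(H)\xi^t,\qquad \xi^t=\eta(\beta^*+x^t)-\beta^*-\alpha x^t\quad(t\ge1).
$$
Take $Y=(\beta^*,W,W')$, and split $Q_0(H)W$ into $(\mathbb EQ_0)W$ and a centered part. The two interleaved runs then have the form of Theorem 14.

In the Gaussian recursion, suppose that $x^t$ has variance $\tau^2$. Then $\xi^t$ has second moment $s$. By (5) and Stein's lemma, it is uncorrelated with $W$ and with all the variables $Z_k$. The same is true of $\xi^0$. So the orthogonality hypothesis holds, and $x^{t+1}$ has variance $\mathbb EQ_0^2+s\,\mathbb EQ^2=\tau^2$.

The functions $Q_0$ and $Q$ are continuous but need not be polynomials. Approximate them uniformly on $[0,L]$ by polynomials. At each step, replace $\alpha$ by the mean of $\eta'$ under the resulting Gaussian law, so that orthogonality is exact. For a fixed number of steps, the covariances and these coefficients converge to the original ones, by induction. All the maps are Lipschitz, so the iterates change by an arbitrarily small multiple of $\sqrt p$. The conclusion of Theorem 14 thus holds for our iteration.

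Let $x,x'$ be centered and jointly Gaussian with equal variances, and let $F$ be Lipschitz. The Hermite expansion, with the inequality $1-\varrho^k\le k(1-\varrho)$ for the correlation $\varrho$, gives
$$\mathbb E(F(x)-F(x'))^2\le\mathbb EF'(x)^2\ \mathbb E(x-x')^2 .$$
Apply this conditionally on $B$ and use (24). The limit of $\|x^{t+1}-x^t\|^2/p$ is then at most $C(1-\varepsilon)^t$.

Finally, let $\beta^t=\eta(\beta^*+x^t)$. The vector
$$
\theta(\beta^*+x^t-\beta^t)-X^\top(y-X\beta^t)=\theta N(H)(x^t-x^{t+1})
$$
is a subgradient of the objective in (1) at $\beta^t$. Strong convexity gives $\|\beta^t-\hat\beta\|\le C\|x^t-x^{t+1}\|$. The same identity then bounds $\|x^t-\hat x\|$ in the same way. It remains to take $t$ large. ∎

### C.2 Convergence of the Values and of the Hypergradients

Lemma 15 and the identity $\hat\beta=\eta(\hat u)$ give the convergence of the risk.

For both criteria, w.h.p. $\|\nabla^2\mathcal C\|\le C/p$ and $\|\nabla\mathcal C(0)\|\le C/\sqrt p$. In the hold-out case, this is the standard bound on the norm of a matrix with independent sub-Gaussian rows. In that case, the law of large numbers, applied conditionally on the training data, shows that $\mathcal C(\hat\beta)$ minus the risk tends to $\sigma^2$. By Lemma 12, these limits are uniform on $\Lambda$.

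We turn to the hypergradients. From now on the constants may depend on $r$, but not on $\delta$. Fix $\lambda$ in a finite $\delta$-net of $\Lambda$. Fix a signed coordinate vector $\phi$ such that $\lambda+\delta\phi\in\Lambda$. Each coordinate admits such a sign. Let $\beta,z$ be the exact inner quantities at $\lambda$, and $\beta_+,z_+$ those at $\lambda+\delta\phi$. Set $e=(z_+-z)/\delta$. By Lemma 12, $\|e\|\le C\sqrt p$ w.h.p.

*The vector $e$ is delocalized.* The map $u\mapsto\theta u-\vartheta\eta(u)$ is Lipschitz, and it changes by at most $C\delta|u|$ between the two hyperparameters. Hence
$$|e_j|\le C\big(|\hat x_{+,j}-\hat x_j|/\delta+|\hat u_j|\big).$$
Apply Lemma 15 with $\iota=\delta^2$. Up to an error of norm $2\delta\sqrt p$, the vector $(\hat x_+-\hat x)/\delta$ has a Gaussian limiting law. Its variance is at most $C$, by Lemma 12 and the smoothness of $\theta$ in $\lambda$. The limiting fourth moments are therefore bounded.

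We now use $t^2\le k+(t^2-k)_+$ with $k=\delta^{-1/3}$. W.h.p.,
$$\sum_{j\in T}e_j^2\le C\delta^{1/3}p\qquad\text{for all sets }T\text{ with }|T|\le C\delta^{2/3}p. \tag{25}$$

*Comparison with a finite difference.* Take any $\lambda'$ within $\delta$ of $\lambda$, and any element $G$ of $\mathcal G_\delta(\lambda')$, built from $z'$, $D'$ and $J'$. Then $\|z'-z\|\le C\delta\sqrt p$. By (22),
$$
(I-D'+D'\nabla^2f)\Big(\frac{\beta_+-\beta}\delta-J'\phi\Big)=(\bar D-D')e+\psi_\phi(z_+)-\psi_\phi(z').
$$
Let $T$ be the set of $j$ for which $z_j$ is within $\delta^{2/3}$ of a knot, or for which $|z_{+,j}-z_j|$ or $|z'_j-z_j|$ exceeds $\delta^{2/3}$. The limiting law of $z$ is a bi-Lipschitz image of that of $U$, so it has a bounded density. With Markov's inequality, this gives $|T|\le C\delta^{2/3}p$ w.h.p., for all choices of $z'$.

For $j\notin T$, the points $z_j$, $z_{+,j}$ and $z'_j$ lie in the same linear piece, so $|\bar D_{jj}-D'_{jj}|\le\delta$. By (25) and Lemma 12,
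$$\Big\|\frac{\beta_+-\beta}\delta-J'\phi\Big\|\le C\delta^{1/6}\sqrt p .$$
The bounds on $\mathcal C$, the convergence of $\mathcal L$ and the smoothness of $R$ now give, w.h.p.,
$$
\langle G,\phi\rangle=\frac{\mathcal L(\lambda+\delta\phi)-\mathcal L(\lambda)}\delta+O(\delta^{1/6})=\langle\nabla R(\lambda'),\phi\rangle+O(\delta^{1/6}).
$$
The event involved depends only on the pair $(\lambda,\phi)$, and there are finitely many such pairs. ∎
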